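# Revisiting Sequential Halving: A Short Proof of Fast Rates for Returning a Good Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Halving (SH) returns a nearly optimal arm at a rate that improves with the number of good arms, although it is told neither that number nor the target accuracy. Zhao, Stephens, Szepesvári and Jun (2023) proved this by counting the good arms that survive each stage. In this paper, we prove their theorem in about a page, without counting. We follow the average gap of the surviving arms, together with one good arm whose estimates are never far off. The proof rests on the Markov and Cauchy–Schwarz inequalities, covers every number of arms, and makes all constants and logarithms explicit. It also saves a logarithmic factor, and an example shows that neither of the two logarithms left in the exponent can be dropped.

## 1. Introduction

In fixed-budget pure exploration, a learner spends at most $T$ pulls on $n$ arms and then recommends an arm $J_T\in[n]:=\{1,\dots,n\}$. Pulls of arm $i$ have mean $\mu_i$ and independent $1$-sub-Gaussian noise. We label the arms so that $1\ge\mu_1\ge\dots\ge\mu_n\ge0$. Arm $i$ has gap $\Delta_i:=\mu_1-\mu_i$, and it is *$\epsilon$-good* if $\Delta_i\le\epsilon$.

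The mean of $\Delta_{J_T}$ is the simple regret (Bubeck et al., 2009), and its tail is the *$\epsilon$-error probability*. Let $g(\epsilon)$ count the $\epsilon$-good arms, and set

$$
U(\epsilon):=\max_{i\ge g(\epsilon)+1}\frac{i}{\Delta_i^2},\qquad H_2(\epsilon):=\frac{U(\epsilon)}{g(\epsilon/2)}.
$$

The main theorem of Zhao et al. (2023, Theorem 1) states that Sequential Halving (SH; Karnin et al., 2013) satisfies, for every $\epsilon\in(0,1)$,

$$
\mathbb P(\mu_{J_T}<\mu_1-\epsilon)\le\exp\left(-\tilde\Theta\left(\frac{T}{H_2(\epsilon)}\right)\right)\quad\text{when }T\ge\tilde\Theta(U(\epsilon)),\tag{1}
$$

where $\tilde\Theta$ suppresses factors polylogarithmic in $n$. The difficulty lies in the acceleration by the factor $g(\epsilon/2)$.

Their proof, the only one we know, cuts the run at an instance-dependent stage. Before the cut, a union bound over subsets limits the number of good arms lost per stage. After the cut, a separate worst-case theorem takes over. That theorem cuts the run again, combining a second subset bound with an argument in the style of Median Elimination.

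Our contribution is a proof of (1) that needs none of these components. It rests on three observations.

1. Among many good arms, one is very likely to be estimated well at every stage.
2. If that arm is eliminated, the arms that beat it are nearly as good *on average*.
3. Later stages can raise the average gap of the survivors only by an average of estimation errors.

Table 1 compares the two proofs. Section 3 states the results. Appendix A discusses related work and credits the ingredients, and Appendix B contains the complete proofs.

**Table 1.** The two proofs of (1). The last row concerns the probability of returning an arm with mean below $\mu_m-\epsilon$ (Section 3.1).

| | Zhao et al. (2023) | This paper |
|---|---|---|
| Quantity followed | number of good survivors | average gap of the survivors |
| Treatment of stages | three ranges, each with its own argument | the same inequalities at every stage |
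| Auxiliary results | six, and the theorem of Karnin et al. (2013) | one |
| Logarithms lost in the exponent | $\log n\cdot\log^2(2m)$ | $\log n\cdot\log(4m)$ |

## 2. Preliminaries

Assume $n\ge2$ and write $L:=\lceil\log_2n\rceil$. We analyze SH in its original form, with fresh samples at each stage.

> **Algorithm 1: Sequential Halving (SH)**
>
> Start with $S_1=[n]$. For $\ell=1,\dots,L$:
>
> - Pull each $i\in S_\ell$ exactly $T_\ell=\lfloor T/(L|S_\ell|)\rfloor$ times, and let $\hat\mu_{\ell,i}$ be the average of these rewards.
> - Keep as $S_{\ell+1}$ the $\lceil|S_\ell|/2\rceil$ arms with the highest $\hat\mu_{\ell,i}$, breaking ties by any rule.
>
> Return the single arm $J_T$ of $S_{L+1}$.

**Stage sizes.** The sizes $n_\ell:=|S_\ell|=\lceil n/2^{\ell-1}\rceil$ are deterministic, and $n_\ell\le2n_{\ell+1}$. Since $2^{L-1}<n\le2^L$,

$$
2^{L-\ell}<n_\ell\le2^{L-\ell+1}\qquad(1\le\ell\le L+1).\tag{2}
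$$

In particular, $n_1,\dots,n_L$ are distinct integers, each at least $2$.

**Reward table.** We draw the $T_\ell$ rewards for every pair $(\ell,i)\in[L]\times[n]$ in advance, whether or not SH uses them. All the $\hat\mu_{\ell,i}$ are then defined and independent, and those of stage $\ell$ are independent of the run before that stage.

**Notations.** Put $\hat\Delta_{\ell,i}:=\mu_1-\hat\mu_{\ell,i}$. For a nonempty set $A$ of arms, $\Delta(A)$ and $\hat\Delta_\ell(A)$ denote the averages of $\Delta_i$ and $\hat\Delta_{\ell,i}$ over $i\in A$. Thus $\Delta([s])$ is the smallest average gap of any $s$ arms. We write $y_+:=\max\{y,0\}$.

## 3. A Short Analysis of Sequential Halving

Our main theorem is (1) with nothing suppressed. If $g(\epsilon)=n$, no error is possible, so we exclude this case.

**Theorem 1.** *Let $\epsilon\ge0$ satisfy $g(\epsilon)<n$, and let $C=480^2$. If $T\ge C\,U(\epsilon)\,L\ln(4L)$, then SH satisfies*

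$$
\mathbb P(\mu_{J_T}<\mu_1-\epsilon)\le\exp\left(-\frac{T}{C\,L\,\log_2\big(4g(\epsilon/2)\big)\,H_2(\epsilon)}\right).
$$

We have not optimized $C$. Appendix B.2 deduces the theorem in a few lines from the following statement, which does not mention $\epsilon$ and is proved in Appendix B.1.

**Proposition 2.** *Let $T\ge nL$, $m\in[n]$ and $a\ge\ln(4L)$. With probability at least $1-\exp(-am/\log_2(4m))$, there is an $s\in[n]$ such that*

$$
\max\big\{\Delta_{J_T},\,\Delta([s])\big\}\le\Delta_m+80\sqrt{\frac{asL}{T}}.\tag{3}
$$

The two terms on the left work together. The bound on $\Delta([s])$ forces $s$ to be small, because a large set of arms has a large average gap. Once $s$ is small, the bound on $\Delta_{J_T}$ says that the output is good.

**Lower bound for SH.** The two logarithms in the exponent reflect the behavior of the algorithm.

**Proposition 3.** *For every $n=2^L$, there is an instance with unit-variance Gaussian rewards on which, for $\epsilon=1/2$, SH satisfies*

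$$
\limsup_{T\to\infty}\,-\frac1T\ln\mathbb P(\mu_{J_T}<\mu_1-\epsilon)\le\frac{72}{L\,\log_2\big(4g(\epsilon/2)\big)\,H_2(\epsilon)},
$$

*and for which $g(\epsilon/2)\ge n/2$.*

The exponent of Theorem 1 is therefore exact on these instances up to an absolute constant. The construction is in Appendix B.3 and plays no part in proving the theorem.

### 3.1. Consequences for $(m,\epsilon)$-Good Arm Identification

An arm is $(m,\epsilon)$-good if its mean is at least $\mu_m-\epsilon$ (Roy Chaudhuri and Kalyanakrishnan, 2017). Zhao et al. need a worst-case bound for this problem as a step toward (1). Here it is a by-product.

**Corollary 4.** *Let $m\in[n]$ and $\epsilon\in(0,1)$. If $T\ge80^2\,nL\ln(4L)/\epsilon^2$, then*

$$
\mathbb P(\mu_{J_T}<\mu_m-\epsilon)\le\exp\left(-\frac{m\epsilon^2T}{80^2\,nL\log_2(4m)}\right).
$$

To see this, take $a=\epsilon^2T/(80^2nL)$ in Proposition 2 and use $s\le n$.

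## 4. Conclusion

The accelerated rate of SH comes from two uses of independence. Many good arms are unlikely all to be estimated badly, and errors averaged over many survivors are unlikely to be large. Following the average gap combines these facts directly.

Two questions remain. First, the factor $\ln(4L)$ in the budget condition comes from a union bound over stages, and we do not know whether Theorem 1 needs it. Second, we have not treated the bracketing algorithm that Zhao et al. give for the data-poor regime, and it would be useful to have an equally short analysis of it.

## References

- S. Bubeck, R. Munos and G. Stoltz. Pure exploration in multi-armed bandits problems. *ALT*, 2009.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7, 2006.
- S. Hwang and J. Park. Box Thirding: Anytime best arm identification under insufficient sampling. arXiv:2602.18186, 2026.
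- K. Jamieson and A. Talwalkar. Non-stochastic best arm identification and hyperparameter optimization. *AISTATS*, 2016.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. *AISTATS*, 2020.
- Y. Li, T. Nguyen and K.-S. Jun. $\varepsilon$-good action identification in fixed-budget Monte Carlo tree search. arXiv:2605.11324, 2026a.
- Y. Li, K.-S. Jun, K. Balagopalan, T. Nguyen, Y. Zhao, A. Zaidi and H. Nassif. Halve-Then-Greedy: Adaptive sampling for posterior success with near-optimal instance dependence. arXiv:2610.20997, 2026b.
- A. Roy Chaudhuri and S. Kalyanakrishnan. PAC identification of a bandit arm relative to a reward quantile. *AAAI*, 2017.
- E. M. Saad, V. Thuot and N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.
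- M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.
- X. Wen, X. Chen, W. W. Sun and Y. Zhang. Policy-aware design of large-scale factorial experiments. arXiv:2604.08804, 2026.
- Y. Zhao, C. J. Stephens, C. Szepesvári and K.-S. Jun. Revisiting simple regret: Fast rates for returning a good arm. *ICML*, 2023. arXiv:2210.16913.
- Y. Zhou, X. Chen and J. Li. Optimal PAC multiple arm identification with applications to crowdsourcing. *ICML*, 2014.

# Appendix

## A. Related work

**Sequential Halving.** Karnin et al. (2013) introduced SH and bounded its probability of missing the best arm. The closest work to ours is Zhao et al. (2023). The bound (1), the quantity $H_2(\epsilon)$ and the comparison with the lower bound of Katz-Samuels and Jamieson (2020) are theirs. We also take two ideas from them: independence across good arms produces the acceleration, and accuracy should be measured against $\Delta_{g(\epsilon)+1}$ rather than $\epsilon$.

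**Later analyses.** Saad et al. (2026) and Wen et al. (2026) use the guarantees of Zhao et al. as tools. Hwang and Park (2026) sharpen the worst-case bound for SH, and Li et al. (2026a) prove an $\epsilon$-error bound for Successive Rejects. Neither of these two bounds has the accelerating factor $g(\epsilon/2)$.

**Proof techniques.** Summing per-stage losses goes back to Median Elimination (Even-Dar et al., 2006), whose analysis follows the best survivor. See also Jamieson and Talwalkar (2016) for SH. The average mean of a set of arms underlies the aggregate regret that Zhou et al. (2014) use to study elimination for top-$k$ selection. Multiplying, over good arms, the probabilities of ever being misestimated also appears in Li et al. (2026b), for a different objective. The Gaussian linearization in (4) is standard (Wainwright, 2019, Chapter 2). To our knowledge, the combination leading to (3) is new.

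## B. A Short Analysis of Sequential Halving

### B.1. Proof of Proposition 2

All the probability is in Step 1. Steps 2 and 3 are deterministic.

*Proof.* Put $\rho:=4\sqrt{L/T}$ and $x:=am/\log_2(4m)$. The function $t/\log_2(4t)$ increases on $[1,\infty)$, so $x\ge a/2\ge\ln2$. Note also that $a>1$.

**Step 1: two events.** Define normalized errors $z_{\ell,i}$ by

$$
\hat\Delta_{\ell,i}=\Delta_i+\rho\sqrt{n_\ell/2}\;z_{\ell,i}.
$$

Since $T\ge nL$, we have $T_\ell\ge T/(2Ln_\ell)$, and so $\mathbb E\,e^{\lambda z_{\ell,i}}\le e^{\lambda^2/8}$ for all real $\lambda$. With $G$ an independent standard Gaussian,

$$
\mathbb E\,e^{z_{\ell,i}^2}=\mathbb E\,e^{\sqrt2\,Gz_{\ell,i}}\le\mathbb E\,e^{G^2/4}=\sqrt2.\tag{4}
$$

Let $Q_\ell:=\sum_{i\in S_\ell}z_{\ell,i}^2$ and $X:=\sum_{\ell=1}^L(Q_\ell-n_\ell)_+$. Consider the events

- $E_1$: some arm $i\le m$ has $z_{\ell,i}^2\le2a$ for all $\ell\in[L]$;
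- $E_2$: $X\le4x$.

By (4), Markov's inequality, a union bound over stages and independence across arms,

$$
\mathbb P(E_1^c)\le\big(\sqrt2\,Le^{-2a}\big)^m\le\big(e^{-a}/2\big)^m\le\tfrac12e^{-x}.
$$

Given the run before stage $\ell$, the set $S_\ell$ is fixed. By (4) and $e^{y_+}\le1+e^y$, the conditional expectation of $e^{(Q_\ell-n_\ell)_+}$ is at most $1+(\sqrt2/e)^{n_\ell}$. The $n_\ell$ are distinct and at least $2$, so

$$
\mathbb E\,e^X\le\exp\Big(\sum_{j\ge2}(\sqrt2/e)^j\Big)\le e^{0.57}<2.
$$

Hence $\mathbb P(E_2^c)\le2e^{-4x}\le\frac12e^{-x}$. It remains to prove (3) on $E_1\cap E_2$, an event of probability at least $1-e^{-x}$.

**Step 2: one stage.** Let $A$ be $S_\ell$ or $S_{\ell+1}$. Then $A\subseteq S_\ell$ and $|A|\ge n_\ell/2$, so Cauchy–Schwarz gives

$$
|\hat\Delta_\ell(A)-\Delta(A)|\le\rho\sqrt{n_\ell/2}\,\sqrt{Q_\ell/|A|}\le\rho\sqrt{Q_\ell}.
$$

SH keeps the arms with the smallest $\hat\Delta_{\ell,i}$. Their average $\hat\Delta_\ell(S_{\ell+1})$ is therefore at most $\hat\Delta_\ell(S_\ell)$, and at most $\hat\Delta_{\ell,i}$ for any arm $i$ eliminated at this stage. Consequently,

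$$
\Delta(S_{\ell+1})\le\Delta(S_\ell)+2\rho\sqrt{Q_\ell},\tag{5}
$$

$$
\Delta(S_{\ell+1})\le\hat\Delta_{\ell,i}+\rho\sqrt{Q_\ell}\qquad\text{for }i\in S_\ell\setminus S_{\ell+1}.\tag{6}
$$

**Step 3: summing over stages.** Let $i\le m$ be an arm supplied by $E_1$. If $J_T=i$, then (3) holds with $s=m$. Otherwise $i$ is eliminated at some stage $k$, and we take $s:=\max\{m,n_{k+1}\}$. Then

$$
\Delta([s])\le\max\{\Delta_m,\Delta(S_{k+1})\},\qquad
\hat\Delta_{k,i}\le\Delta_m+\rho\sqrt{an_k}\le\Delta_m+\rho\sqrt{2as}.
$$

Apply (6) at stage $k$ and (5) at every later stage. Since $\Delta_{J_T}=\Delta(S_{L+1})$, we obtain

$$
\max\big\{\Delta_{J_T},\Delta([s])\big\}\le\Delta_m+\rho\sqrt{2as}+2\rho\sum_{\ell=k}^L\sqrt{Q_\ell}.\tag{7}
$$

The sum has $h:=L-k+1$ terms, and (2) gives $2^h<4n_{k+1}\le4s$. Because $s\ge m$, the event $E_2$ gives $X\le4as/\log_2(4s)$, and so $hX\le4as$. Now use $\sqrt{Q_\ell}\le\sqrt{n_\ell}+\sqrt{(Q_\ell-n_\ell)_+}$, bounding the first terms by (2) and the second by Cauchy–Schwarz:

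$$
\sum_{\ell=k}^L\sqrt{Q_\ell}\le\frac{2^{h/2}}{1-2^{-1/2}}+\sqrt{hX}\le7\sqrt s+2\sqrt{as}\le9\sqrt{as}.
$$

The right side of (7) is thus at most $\Delta_m+20\rho\sqrt{as}$, which is (3). ∎

### B.2. Proof of Theorem 1

*Proof.* Write $U:=U(\epsilon)$, $m:=g(\epsilon/2)$ and $\gamma:=\Delta_{g(\epsilon)+1}$. Then $\Delta_m\le\epsilon/2<\gamma/2$, and every arm with gap below $\gamma$ is $\epsilon$-good.

Take $a:=T/(CLU)$. The budget condition gives $a\ge\ln(4L)$. It also gives $T\ge nL$, since $U\ge n/\Delta_n^2\ge n$. Proposition 2 therefore applies, and its failure probability is exactly the bound in the theorem. Outside the failure event there is an $s\in[n]$ such that, with $r:=\sqrt{s/U}$,

$$
\max\big\{\Delta_{J_T},\Delta([s])\big\}<\frac\gamma2+\frac r6.\tag{8}
$$

By the definition of $U$, we have $\sqrt{j/U}\le\Delta_j$ for $j>g(\epsilon)$, and $\sqrt{j/U}\le\sqrt{(g(\epsilon)+1)/U}\le\gamma$ for $j\le g(\epsilon)$. Thus $\sqrt{j/U}\le\Delta_j+\gamma$ for every $j$. Averaging over $j\le s$ and using $\sum_{j\le s}\sqrt j\ge\frac23s^{3/2}$ gives

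$$
\frac{2r}3\le\Delta([s])+\gamma<\frac{3\gamma}2+\frac r6.
$$

Hence $r<3\gamma$, and (8) yields $\Delta_{J_T}<\gamma$. So $J_T$ is $\epsilon$-good. ∎

### B.3. Proof of Proposition 3

*Proof.* Split the arms into groups $B_1,\dots,B_{L+1}$, with $|B_j|=2^{L-j}$ for $j\le L$ and $|B_{L+1}|=1$. Give the arms of $B_j$ mean $\theta_j:=1-(j-1)/L$. Then $g(1/4)\ge n/2$ and $U(1/2)\le4n$, so $H_2(1/2)\le8$.

Let $F$ be the event that, for every $\ell\in[L]$, all arms of $B_\ell$ have $\hat\mu_{\ell,i}<\theta_\ell$ and all arms of later groups have $\hat\mu_{\ell,i}>\theta_\ell$. On $F$, stage $\ell$ eliminates exactly $B_\ell$, so the output has gap $1$.

The conditions defining $F$ are independent. At stage $\ell$, the condition for an arm of $B_\ell$ has probability $1/2$. For an arm of $B_{\ell+d}$ with $d\ge1$, the Gaussian tail gives probability

$$
\exp\left(-(1+o(1))\frac{T}{Ln_\ell}\cdot\frac{d^2}{2L^2}\right)\qquad\text{as }T\to\infty.
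$$

Since $|B_{\ell+d}|\le2^{-d}n_\ell$ and $\sum_{d\ge1}d^22^{-d}=6$,

$$
\lim_{T\to\infty}-\frac1T\ln\mathbb P(F)\le\sum_{\ell=1}^L\sum_{d\ge1}\frac{d^22^{-d}}{2L^3}=\frac3{L^2}.
$$

The claim follows from $H_2(1/2)\le8$ and $\log_2(4g(1/4))\le L+2\le3L$. ∎
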